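\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{assumption}[theo]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}

\newcommand{\w}{\widehat}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}

\title{Minimax rates for SDE paths from the denominator of the
Nadaraya--Watson estimator alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug-in classifiers for SDE paths can be built from Nadaraya--Watson estimators
of the drifts. The numerator of such an estimator uses the increments of the
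paths. The denominator uses only the pooled positions, with no record of the
path or the time they come from. We show that the numerator is redundant when
the drift has compact support and the paths are observed after a time $t_0>0$.
For $N$ paths observed at high frequency, an explicit system of ordinary
differential equations recovers it from the denominator with error
$N^{-1/2+o(1)}$. More generally, let the paths start at unknown points and be
observed at $n\geq1$ unknown times. From the pooled positions, we estimate a
drift of H\"older smoothness $\beta\geq1$ at the rate
$r_{N,n}=N^{-\beta/(2\beta+1)}\vee(Nn)^{-\beta/(2\beta+3)}$. This rate cannot be
improved even if the tracks, the times and the starting points are revealed.
Under low-noise conditions, the resulting classifier has excess risk
$O(r_{N,n}^2\log^2N)$, while $r_{N,n}^2$ is a minimax lower bound for the
complete sample.
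\end{abstract}

\section{Introduction}

We consider the binary classification of a scalar diffusion path
$dX_t=b_Y(X_t)dt+dW_t$, $t\in[0,T]$, whose unknown drift depends on a label
$Y\in\{0,1\}$. Ella-Mintsa \cite{EM} studies a plug-in rule for this model. Each
drift is estimated by the Nadaraya--Watson ratio $\w{b\zeta}/\w\zeta$ of Marie
and Rosier \cite{MR}. The numerator $\w{b\zeta}$ is a local average of the
increments. The denominator $\w\zeta$ is a kernel density estimator of the cloud
of all observed positions. It is unchanged if these positions are permuted
across times and across paths.

Can the classifier be learned from the denominators alone? In physical terms,
can one long-exposure photograph of each class replace the film of its
trajectories? One might expect a negative answer. The photograph does not show
the direction of time. The paths are short and far from equilibrium, so the
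formula $b=\zeta'/(2\zeta)$ for invariant densities fails: applied to Brownian
motion, it returns a force pulling towards the starting point.

The answer is nevertheless positive, with no loss in the rate of estimation of
the drift. It rests on two conditions which appear in \cite{EM} for technical
reasons: the drifts have compact support, and observations made before a time
$t_0>0$ are left out. Together they make it unnecessary to know even the
starting points and the observation times.

\subsection{Generality and related works}

Fast rates for plug-in rules under low-noise conditions are due to Audibert and
Tsybakov \cite{AT}, and to Gadat, Gerchinovitz and Marteau \cite{GGM} in the
white noise model. For space-dependent drifts, rates for the excess risk are
obtained in \cite{DDET,DE,ZFL}. The bound stated in \cite{EM} is
$N^{-2\beta/(2\beta+1)}\log^4N$, for a time step $O(N^{-2})$. Meng and Rei{\ss}
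\cite{MeR} prove fast rates for Ornstein--Uhlenbeck paths. All these procedures
learn from individual trajectories.

Drift estimation without increments has mainly been studied in two situations.
The first is equilibrium, where the drift is read from the invariant density
\cite{Ban,Dal,SD}. In the second, one observes several snapshots of a population
at known times \cite{LZKS,Guan,WL}, and their comparison gives the time
derivative in the Fokker--Planck equation. Weinreb et al.\ \cite{Wei} describe
the ambiguities left by a single snapshot. Here we have one cloud, without time
stamps and out of equilibrium.

The closest ideas come from inverse problems for parabolic equations. Bouchouev
and Isakov \cite{BI} use analyticity in time to prove that a volatility known on
a subinterval is determined by data at one time, for a known initial condition.
Our uniqueness statement is of the same kind. Imanuvilov and Yamamoto \cite{IY}
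prove Lipschitz stability for a potential with an unknown initial condition, but
they need boundary measurements over a time interval as well as final data.
Triki \cite{Tri} uses final data only, at a sufficiently large time. We borrow
from Bukhgeim and Klibanov \cite{BK} the idea of eliminating a coefficient by
dividing by the solution and differentiating in time. Our factorial weights come
from the power series solution of the sideways heat equation \cite{Can}. To our
knowledge, the inversion scheme below and its statistical consequences are new.

\subsection{Main contributions}

Let $\zeta$ be the mean density of the cloud and let $u_1=\zeta'/2-b\zeta$. The
function $-u_1$ is the mean probability current, which is the term missing from
the equilibrium formula.
\begin{enumerate}
\item We compute $u_1$ from $\zeta$ through a system of differential equations
in which neither $b$ nor $\zeta'$ appears. An error $\epsilon$ on $\zeta$ in
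$L^2$ causes a uniform error $\epsilon^{1-o(1)}$ on $u_1$, although the initial
law and the observation times are unknown (Theorem~\ref{thm:inv}).
\item We deduce an explicit drift estimator which is a function of $\w\zeta$ and
attains the rate $r_{N,n}$ for every $n\geq1$. At high frequency, it differs from
the Nadaraya--Watson estimator by $N^{-1/2+o(1)}$ (Theorem~\ref{thm:drift}).
\item The associated classifier has excess risk $O(r_{N,n}^2\log^2N)$ under
low-noise conditions (Theorem~\ref{thm:upper}). The bound is
$N^{-2\beta/(2\beta+1)}\log^2N$ as soon as $n\geq N^{2/(2\beta+1)}$.
\item We prove the lower bounds $r_{N,n}$ for estimation and $r_{N,n}^2$ for
classification, for procedures with access to the complete sample
(Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{Outline of the paper}

Section~\ref{sec:setting} describes the model and the observations. The results
are stated in Section~\ref{sec:main}, discussed in Section~\ref{sec:conclusion}
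and proved in Section~\ref{sec:proofs}. The appendix contains the proofs of the
auxiliary statements.

\section{Statistical setting}\label{sec:setting}

The path to be classified is observed in continuous time and solves
\[
dX_t=b_Y(X_t)\,dt+dW_t,\qquad t\in[0,T],\qquad X_0=x_0,
\]
where the Brownian motion $W$ is independent of $Y$ and $\P(Y=1)=p$. The risk of
a classifier $g$ is $\mathcal R(g)=\P(g(X)\neq Y)$. We fix $t_0\in(0,T)$,
$\gamma\in(0,T-t_0]$, $p_*\in(0,1/2)$ and a compact interval $I$ containing $x_0$
in its interior.

\subsection{Notations and definitions}

A \emph{design} consists of starting points $x_j\in I$ and times $t_{j,k}$, for
$1\leq j\leq N$ and $1\leq k\leq n$, such that
\[
t_0\leq t_{j,1}<\dots<t_{j,n}\leq T,\qquad t_{j,k+1}-t_{j,k}\geq\gamma/n .
\]
In the \emph{regular design}, $x_j=x_0$ and $t_{j,k}=s_{k-1}$, where
$s_k=t_0+k\Delta$ and $\Delta=(T-t_0)/n$.

We first consider a single class, with drift $b$ and transition density
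$\Gamma_t(y,x)$. Let $X^1,\dots,X^N$ be independent paths with $X^j_0=x_j$. The
\emph{cloud} is the unordered collection of the $Nn$ values $X^j_{t_{j,k}}$. With
$K_h=h^{-1}K(\cdot/h)$, the denominator and its target are
\begin{equation}\label{eq:zeta}
\w\zeta(x)=\frac1{Nn}\sum_{j,k}K_h\big(X^j_{t_{j,k}}-x\big),\qquad
\zeta(x)=\frac1{Nn}\sum_{j,k}\Gamma_{t_{j,k}}(x_j,x).
\end{equation}
The bandwidth and the rate are
\[
h=N^{-1/(2\beta+1)}\vee(Nn)^{-1/(2\beta+3)},\qquad r=r_{N,n}=h^\beta .
\]
Thus
\begin{equation}\label{eq:h}
N^{-1}\leq h^{2\beta+1},\qquad (Nn)^{-1}\leq h^{2\beta+3},\qquad
h\leq N^{-1/(2\beta+3)},
\end{equation}
and one of the first two inequalities is an equality. We also use the following
notations.
\begin{itemize}
\item $a=\min I-2$, $\ell=\max I$ and $J=[a-1,\ell]$.
\item $\varphi_t$ is the $\mathcal N(0,t)$ density, and $\W$ is the law of
$x_0+W$ on $[0,T]$.
\item $[y]_M=(y\wedge M)\vee(-M)$, and $\|\xi\|_q=(\E|\xi|^q)^{1/q}$ for a random
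variable $\xi$.
\item $\lfloor s\rfloor$ is the greatest integer strictly below $s$. The space
$\mathcal C^s$ consists of the functions whose derivatives of order
$0,\dots,\lfloor s\rfloor$ are bounded, the last one being H\"older with exponent
$s-\lfloor s\rfloor$.
\item $C$ and $c$ are positive constants which may change from line to line. They
depend on the fixed parameters, but never on $N$, $n$, the design or the drifts.
\end{itemize}

\subsection{Assumptions}

The following two assumptions are in force throughout.

\begin{assumption}\label{ass:drift}
For given $\beta\geq1$ and $R>0$, the drifts belong to the set $\Sigma$ of
functions $b\in\mathcal C^\beta$ that vanish outside $I$ and satisfy
$|b^{(\lfloor\beta\rfloor)}(x)-b^{(\lfloor\beta\rfloor)}(y)|
\leq R|x-y|^{\beta-\lfloor\beta\rfloor}$ for all $x,y\in\R$.
\end{assumption}

\begin{assumption}\label{ass:kernel}
The kernel $K$ is even, twice continuously differentiable and supported in
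$[-1,1]$. It has integral one, and its moments of order
$1,\dots,\lfloor\beta\rfloor+1$ vanish.
\end{assumption}

The set $\Sigma$ is the class of drifts of \cite{EM}. It is bounded in
$\mathcal C^\beta$, so its elements are uniformly bounded and uniformly
Lipschitz. We say that a density $\zeta$ is \emph{generated by $b$} if
\[
\zeta(x)=\int\Gamma_{t_0}(y,x)\,\mu(dy)
\]
for some probability measure $\mu$. By the Markov property, this covers every
mixture of marginals at times $t\geq t_0$, with any initial laws. In particular,
it covers \eqref{eq:zeta}. For such a density, we set
\begin{equation}\label{eq:rec}
\zeta_0=\zeta,\qquad u_{k+1}=\tfrac12\zeta_k'-b\zeta_k,\qquad
\zeta_{k+1}=u_{k+1}',\qquad k\geq0 .
\end{equation}
One can think of $\zeta_k$ as the $k$-th time derivative of $\zeta$ when all the
particles continue to move.

\begin{lemme}\label{lm:analytic}
There is a constant $C$, depending only on $\beta,R,I,t_0,T$, such that the
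following holds for all $b\in\Sigma$. For $0<t\leq T$,
\begin{equation}\label{eq:gauss}
C^{-1}\varphi_t(x-y)\leq\Gamma_t(y,x)\leq C\varphi_t(x-y).
\end{equation}
If $\zeta$ is generated by $b$, then \eqref{eq:rec} defines continuously
differentiable functions, and
\begin{equation}\label{eq:analytic}
\|\zeta_k\|_\infty+\|u_{k+1}\|_\infty\leq C^{k+1}k!,\qquad k\geq0 .
\end{equation}
Moreover, $\zeta$ and $u_1$ have norm at most $C$ in $\mathcal C^{\beta+1}$.
\end{lemme}

We can therefore fix a common upper bound $M$ for $\|b\|_\infty$,
$\|\zeta\|_\infty$ and $\|u_1\|_\infty$. By \eqref{eq:gauss}, we can also fix
$m\in(0,M)$ such that the density \eqref{eq:zeta} satisfies $\zeta\geq m$ on $J$,
for all drifts and all designs. Our procedure uses $N,n,\beta,I,m,M$, and nothing
else about the design.

\subsection{Classification procedure}\label{subsec:classif}

For a bounded measurable function $b$, let
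$F_b=\int_0^Tb(X_t)dX_t-\frac12\int_0^Tb^2(X_t)dt$. By Girsanov's theorem, the
regression function is $\Phi=\P(Y=1\mid X)=(1+e^{-\Lambda})^{-1}$, where
\[
\Lambda=F_{b_1}-F_{b_0}+\log\frac p{1-p}.
\]
The Bayes classifier is $g^*=\one_{\Lambda\geq0}$, and
\begin{equation}\label{eq:excess}
\mathcal R(g)-\mathcal R(g^*)=\E\big[|2\Phi-1|\,\one_{g(X)\neq g^*(X)}\big].
\end{equation}
For $b\in\Sigma$, put $B(x)=\int_{-\infty}^xb$ and $V=(b'+b^2)/2$. It\^o's formula
gives
\begin{equation}\label{eq:ito}
F_b=B(X_T)-B(X_0)-\int_0^TV(X_t)\,dt .
\end{equation}
Hence $|F_b|\leq C$, and the law of $X$ lies between $C^{-1}\W$ and $C\W$.

The learning sample is independent of $(X,Y)$. Its labels $Y_1,\dots,Y_N$ are
independent copies of $Y$, and the path $X^j$ has drift $b_{Y_j}$ and is observed
according to a fixed design. For each class $i$, we keep only its size $N_i$ and
its cloud. Given estimators $\w b_i$ computed from these clouds, we define
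\begin{equation}\label{eq:plugin}
\w g=\one_{\w\Lambda\geq0},\qquad
\w\Lambda=F_{\w b_1}-F_{\w b_0}+\log(N_1/N_0),
\end{equation}
with $\w g=0$ if $N_0\wedge N_1<2$.

\subsection{Low-noise conditions}

For $C_0\geq4$, let $\mathbf F(C_0)$ be the set of parameters
$(b_0,b_1,p)\in\Sigma^2\times[p_*,1-p_*]$ such that
\begin{equation}\label{eq:margin}
\P\big(0<|\Phi-\tfrac12|\leq\varepsilon\big)\leq C_0\varepsilon
\qquad\text{for all }\varepsilon>0 .
\end{equation}
In \cite{EM}, this condition is deduced from $b_0(x_0)\neq b_1(x_0)$ by Malliavin
calculus. Meng and Rei{\ss} \cite{MeR} observe that the argument does not apply
in all settings. We take \eqref{eq:margin} as a hypothesis, and our proofs do not
use the results of \cite{EM}. The next statement shows that the hypothesis is
mild. Write $p(\tau)=(1+e^\tau)^{-1}$ and $\tau_*=\log((1-p_*)/p_*)$.

\begin{prop}\label{prop:margin}
For all $b_0,b_1\in\Sigma$ and $C_0\geq4$, there is a Borel set $\mathcal B$ of
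Lebesgue measure at most $C/C_0$ such that
$(b_0,b_1,p(\tau))\in\mathbf F(C_0)$ for every
$\tau\in[-\tau_*,\tau_*]\setminus\mathcal B$. The constant $C$ does not depend on
$C_0$.
\end{prop}

\section{Main results}\label{sec:main}

\subsection{Reconstruction of the current from the density}

Let $v_k=\zeta_k/\zeta$. Substituting $\zeta_k'=2b\zeta_k+2u_{k+1}$ and
$\zeta'=2b\zeta+2u_1$ in the derivative of this ratio, we see that the drift
cancels:
\begin{equation}\label{eq:system}
u_k'=\zeta v_k,\qquad v_k'=\frac2\zeta\,(u_{k+1}-u_1v_k),\qquad k\geq1 .
\end{equation}
The only coefficient of this infinite system is $\zeta$. Its initial values at
$a$ are also determined by $\zeta$, since $b=0$ to the left of $I$ and therefore
\begin{equation}\label{eq:left}
u_k=2^{-k}\zeta^{(2k-1)},\qquad \zeta_k=2^{-k}\zeta^{(2k)}
\qquad\text{on }(-\infty,\min I).
\end{equation}

This suggests the following scheme. Its inputs are an integer $D\geq1$ and a
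continuous function $z$ on $J$, which plays the role of $\zeta$.
\begin{enumerate}
\item Let $\bar z=(z\vee m)\wedge M$. Let $\pi$ be the orthogonal projection of
$z$ in $L^2([a-1,a+1])$ onto the polynomials of degree at most $2D$.
\item With $\tilde u_{D+1}=0$, solve on $[a,\ell]$ the $2D$ equations
\[
\tilde u_k'=\bar z\,\tilde v_k,\qquad
\tilde v_k'=\frac2{\bar z}\big(\tilde u_{k+1}-[\tilde u_1]_M\,\tilde v_k\big),
\qquad 1\leq k\leq D,
\]
from the initial values
\[
\tilde u_k(a)=2^{-k}\pi^{(2k-1)}(a),\qquad
\tilde v_k(a)=\frac{2^{-k}\pi^{(2k)}(a)}{\pi(a)\vee m}.
\]
\item Return $U_D[z]=\tilde u_1$.
\end{enumerate}
The vector field is locally Lipschitz in the unknowns and has linear growth, so
the solution exists and is unique.

\begin{theo}\label{thm:inv}
Let $\zeta$ be generated by $b\in\Sigma$, with $\zeta\geq m$ on $J$. For every
$D\geq1$ and every continuous function $z$ on $J$,
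\[
\sup_{x\in I}\Big|U_D[z](x)-\big(\tfrac12\zeta'-b\zeta\big)(x)\Big|
\leq C^D\Big(\|z-\zeta\|_{L^2(J)}+\frac1{D!}\Big),
\]
where $C$ depends only on $\beta,R,I,t_0,T,m,M$.
\end{theo}

The noise is amplified exponentially in $D$, but the truncation error decays
factorially. Balancing the two costs only a subpolynomial factor.

\begin{coro}\label{cor:stab}
Let $\zeta,\tilde\zeta$ be generated by $b,\tilde b\in\Sigma$, possibly with
different measures $\mu$. If $\zeta=\tilde\zeta$ on $J$, then $b=\tilde b$. If
both densities are at least $m$ on $J$, then for every $\theta\in(0,1)$,
\[
\|b-\tilde b\|_{L^2(I)}\leq C\|\zeta'-\tilde\zeta'\|_{L^2(I)}
+C_\theta\|\zeta-\tilde\zeta\|_{L^2(J)}^\theta .
\]
\end{coro}

\begin{remark}
Neither the support condition nor the condition $t_0>0$ can simply be removed
from this uniqueness statement.

For the first, let $S,S'$ be uniform on a grid in $[t_0,T]$ and let $W,W'$ be
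Brownian motions, all independent. Start the diffusion with drift $0$ from
$S'+W'_{S'}$, and the diffusion with drift $1$ from $W'_{S'}$. Their positions at
time $S$ are $S'+W'_{S'}+W_S$ and $W'_{S'}+S+W_S$, which have the same law.

For the second, let $\zeta$ be the density proportional to $1/\cosh$. For
$\lambda$ large, $\mu_b=\zeta-\lambda^{-1}(\zeta''/2-(b\zeta)')$ is a probability
density for every $b\in\Sigma$. By the resolvent equation, the diffusion with
drift $b$ started from $\mu_b$ has density $\zeta$ at an independent exponential
time of rate $\lambda$. Thus all the drifts in $\Sigma$ give the same density.
\end{remark}

\subsection{Nonparametric estimation of the drift coefficients}

Let $D$ be the smallest integer such that $D!\geq N$. Then
$D=O(\log N/\log\log N)$, so $C^D=N^{o(1)}$. We define
\begin{equation}\label{eq:estimator}
\w b=\left[\frac{\frac12\w\zeta'-U_D[\w\zeta]}{\w\zeta\vee m}\right]_M
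\ \text{ on }I,\qquad \w b=0\ \text{ outside }I .
\end{equation}
For comparison, the Nadaraya--Watson numerator in the regular design is
\[
\w{b\zeta}(x)=\frac1{N(T-t_0)}\sum_{j=1}^N\sum_{k=0}^{n-1}
K_h(X^j_{s_k}-x)\,(X^j_{s_{k+1}}-X^j_{s_k}).
\]

\begin{theo}\label{thm:drift}
Let $N\geq2$ and $b\in\Sigma$.
\begin{enumerate}
\item[(i)] For every $n\geq1$, every design and every $q\in[2,4\log N]$,
\[
\sup_{x\in\R}\big\|\w b(x)-b(x)\big\|_q\leq C\sqrt q\;r_{N,n}.
\]
\item[(ii)] In the regular design with $n\geq N^2$,
\[
\sup_{x\in I}\Big\|\w{b\zeta}(x)-\Big(\tfrac12\w\zeta'(x)-U_D[\w\zeta](x)\Big)\Big\|_2
\leq C^DN^{-1/2}=N^{-1/2+o(1)} .
\]
\end{enumerate}
\end{theo}

Part (ii) concerns the sampling regime of \cite{EM}. It shows that $\w b$ and the
Nadaraya--Watson estimator, truncated in the same way, differ by $o(r_{N,n})$.
They therefore share any pointwise limit law, and any asymptotic constant of the
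quadratic risk, at the scale $r_{N,n}$. At the other extreme, part (i) with $n=1$
gives the rate $N^{-\beta/(2\beta+3)}$ from one position of each particle.

\subsection{Upper bound on the excess risk of the plug-in classifier}

We apply \eqref{eq:estimator} to each class, with $N_i$ in place of $N$, and
define $\w g$ by \eqref{eq:plugin}.

\begin{theo}\label{thm:upper}
For all $N\geq2$, $n\geq1$, $C_0\geq4$ and every design,
\[
\sup_{\mathbf F(C_0)}\E\big[\mathcal R(\w g)-\mathcal R(g^*)\big]
\leq CC_0\,r_{N,n}^2\log^2N .
\]
\end{theo}

For $n\geq N^{2/(2\beta+1)}$, we recover the polynomial rate stated in \cite{EM},
with a smaller logarithmic factor, from a learning sample reduced to two clouds.

\subsection{Lower bounds for the complete sample}

In the next theorem, the procedures know the design and observe every
$X^j_{t_{j,k}}$ together with its indices $(j,k)$. In the classification problem,
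they also observe all the labels $Y_j$.

\begin{theo}\label{thm:lower}
There are constants $c>0$, $C_*\geq4$ and $N_*$ such that, for all $N\geq N_*$,
$n\geq1$, $C_0\geq C_*$ and every design,
\[
\inf_{\tilde b}\sup_{b\in\Sigma}\E\|\tilde b-b\|_{L^2(I)}^2\geq c\,r_{N,n}^2,
\qquad
\inf_{\tilde g}\sup_{\mathbf F(C_0)}
\E\big[\mathcal R(\tilde g)-\mathcal R(g^*)\big]\geq c\,r_{N,n}^2 .
\]
If $n\geq N^{2/(2\beta+1)}$, both bounds remain true when the learning paths are
observed continuously on $[0,T]$.
\end{theo}

Hence, at every sampling frequency, erasing the tracks, the times and the
starting points changes the minimax risk for the drift by at most a constant
factor. For classification, it changes the minimax excess risk by at most a
factor of order $\log^2N$.

\section{Conclusion}\label{sec:conclusion}

In this model, the increments of the learning paths are not needed to reach the
minimax rate for the drift. The delay $t_0$ makes the evolution of the cloud
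analytic in time. The compact support provides a region where time derivatives
can be read as space derivatives. The system \eqref{eq:system} then carries this
information across the support of the drift.

Several questions remain. The constants given by our proof are large, and we make
no claim about moderate sample sizes. We do not know whether the factor
$\log^2N$ in Theorem~\ref{thm:upper} can be removed. Finally, the reduction to
ordinary differential equations is specific to dimension one. In higher
dimensions, a radial cloud cannot reveal a rotation, so the natural question
concerns gradient drifts.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Theorem~\ref{thm:inv} and Corollary~\ref{cor:stab}}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
The constants below do not depend on $D$, $j$ or $k$. Put
$\epsilon=\|z-\zeta\|_{L^2(J)}+1/D!$, and arrange the errors in a single sequence:
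\[
e_{2k-2}=\tilde u_k-u_k,\qquad e_{2k-1}=\tilde v_k-v_k\quad(1\leq k\leq D),
\qquad e_{2D}=-u_{D+1}.
\]

\paragraph{Initial values.}
Let $\pi_0$ be the Taylor polynomial of $\zeta$ at $a$ of degree $2D$. By
\eqref{eq:left} and \eqref{eq:analytic}, $|\zeta^{(2D+1)}|\leq C^DD!$ on
$[a-1,a+1]$. Since $(2D)!\geq(D!)^2$, we get $|\zeta-\pi_0|\leq C^D/D!$ on this
interval. The polynomial $\pi-\pi_0$ is the projection of $z-\pi_0$, so
\[
\|\pi-\pi_0\|_{L^2([a-1,a+1])}\leq C^D\epsilon .
\]
By Rodrigues' formula, the coefficients of the orthonormal Legendre polynomial of
degree $d$ are at most $4^d\sqrt{d+1/2}$ in absolute value. Expanding $\pi-\pi_0$
in this basis, we find that its coefficients in powers of $x-a$ are at most
$C^D\epsilon$ in absolute value. In other words,
\[
|\pi^{(j)}(a)-\zeta^{(j)}(a)|\leq j!\,C^D\epsilon,\qquad 0\leq j\leq 2D .
\]
Together with \eqref{eq:left}, \eqref{eq:analytic} and $\zeta(a)\geq m$, this gives
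\begin{equation}\label{eq:init}
|e_j(a)|\leq(j+1)!\,C^D\epsilon,\qquad 0\leq j<2D .
\end{equation}

\paragraph{Propagation.}
Subtracting \eqref{eq:system} from the truncated system, we obtain for
$1\leq k\leq D$
\begin{align*}
e_{2k-2}'&=\bar z\,e_{2k-1}+(\bar z-\zeta)v_k,\\
e_{2k-1}'&=\frac2{\bar z}\Big(e_{2k}-[\tilde u_1]_M\,e_{2k-1}
-\big([\tilde u_1]_M-u_1\big)v_k\Big)
+2\Big(\frac1{\bar z}-\frac1\zeta\Big)(u_{k+1}-u_1v_k).
\end{align*}
On $J$, we have $|\bar z-\zeta|\leq|z-\zeta|$. On $[a,\ell]$, we also have
$|[\tilde u_1]_M-u_1|\leq|e_0|$. Let $\kappa=\max(M,2/m,2M/m)$. By
\eqref{eq:analytic},
\begin{equation}\label{eq:diffineq}
|e_j'|\leq\kappa|e_{j+1}|+\kappa|e_j|+c_j\big(|e_0|+|z-\zeta|\big),
\qquad 0\leq j<2D,
\end{equation}
with $c_{2k-2}=c_{2k-1}=C^kk!$. Define on $[a,\ell]$
\[
w_j(x)=\frac{(\kappa(\ell-x))^j}{j!},\qquad H=\sum_{j=0}^{2D-1}w_j|e_j| .
\]
Then $H$ is absolutely continuous and $H\geq|e_0|$. The sum
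$C_1=\sum_{j\geq0}w_j(a)c_j$ is finite, because $\sum_kC^kk!/(2k-2)!<\infty$ for
every $C$. As $w_{j+1}'=-\kappa w_j$, the derivatives of the weights cancel all
the terms $\kappa w_j|e_{j+1}|$ coming from \eqref{eq:diffineq}, except the last
one. Thus, almost everywhere,
\[
H'\leq(\kappa+C_1)H+C_1|z-\zeta|+\kappa w_{2D-1}|u_{D+1}| .
\]
The last term is at most $C^DD!/(2D-1)!\leq C^D/D!$. Moreover,
$H(a)\leq C^D\epsilon$ by \eqref{eq:init}. Gronwall's lemma yields
$|e_0|\leq H\leq C^D\epsilon$ on $[a,\ell]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stab}]
Both densities are continuous and positive, so they have a common positive lower
bound on $J$. Let $\epsilon=\|\zeta-\tilde\zeta\|_{L^2(J)}$. We apply
Theorem~\ref{thm:inv} to each of them, with the same input $z=\tilde\zeta$. For
every $D$,
\[
\sup_I\big|(\tfrac12\zeta'-b\zeta)-(\tfrac12\tilde\zeta'-\tilde b\tilde\zeta)\big|
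\leq C^D(\epsilon+2/D!).
\]
If $\epsilon=0$, let $D\to\infty$. Otherwise, take the smallest $D\geq1$ with
$D!\geq1/\epsilon$. Since $C^D\leq C_\theta((D-1)!)^{1-\theta}$ and
$\epsilon\leq C$, the right-hand side is at most $C_\theta\epsilon^\theta$. It
remains to write
$(b-\tilde b)\zeta=(b\zeta-\tilde b\tilde\zeta)+\tilde b(\tilde\zeta-\zeta)$ and
to divide by $\zeta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:drift}}

We need the following bounds on the denominator. The point is that $\zeta$ is
estimated faster than $\zeta'$ by a power of $h$.

\begin{lemme}\label{lm:moments}
For $N\geq2$, $n\geq1$, $b\in\Sigma$, every design, $x\in\R$ and
$q\in[2,4\log N]$,
\[
\|\w\zeta(x)-\zeta(x)\|_q\leq C\sqrt q\,h^{\beta+1/2},\qquad
\|\w\zeta'(x)-\zeta'(x)\|_q\leq C\sqrt q\,h^{\beta}.
\]
\end{lemme}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
(i) We have $1/D!\leq1/N\leq h^{\beta+1/2}$. Theorem~\ref{thm:inv},
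Lemma~\ref{lm:moments} and Minkowski's inequality give
\begin{equation}\label{eq:current}
\Big\|\sup_I\big|U_D[\w\zeta]-u_1\big|\Big\|_q\leq C^D\sqrt q\,h^{\beta+1/2}.
\end{equation}
Since $b=(\zeta'/2-u_1)/\zeta$, $|b|\leq M$ and $\zeta\geq m$, we have on $I$
\[
|\w b-b|\leq\frac1m\Big(\tfrac12|\w\zeta'-\zeta'|+|U_D[\w\zeta]-u_1|
+M|\w\zeta-\zeta|\Big).
\]
By \eqref{eq:h}, $C^Dh^{1/2}\leq N^{o(1)-1/(4\beta+6)}$, which is bounded. The
claim follows from \eqref{eq:current} and Lemma~\ref{lm:moments}.

(ii) Here $h=N^{-1/(2\beta+1)}\geq N^{-1/3}$ and $\sqrt\Delta\leq C/N$. Let
$\chi=K_h(\cdot-x)$, and let $\eta(t)=s_k$ for $t\in[s_k,s_{k+1})$. Then
\[
G:=\w{b\zeta}(x)-\tfrac12\w\zeta'(x)=\frac1{N(T-t_0)}\sum_{j=1}^NG_j,\qquad
G_j=\int_{t_0}^T\chi(X^j_{\eta(t)})\,dX^j_t
+\frac12\int_{t_0}^T\chi'(X^j_{\eta(t)})\,dt .
\]
Replacing $\eta(t)$ by $t$ changes $G_j$ by at most $Ch^{-3}\sqrt\Delta\leq C$ in
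$L^2(\P)$. After this replacement, It\^o's formula identifies the expression as
the integral of $\chi$ between $X^j_{t_0}$ and $X^j_T$, which is bounded by
$\int|K|$. Hence $\mathrm{Var}(G)\leq C/N$.

Since $b$ is bounded and Lipschitz,
$\E[X^j_{s_{k+1}}-X^j_{s_k}\mid X^j_{s_k}]=\Delta b(X^j_{s_k})+O(\Delta^{3/2})$
uniformly. Also, $\E|\chi(X^j_{s_k})|\leq C$ by \eqref{eq:gauss}. Using the bound
on $u_1$ in $\mathcal C^{\beta+1}$ and Assumption~\ref{ass:kernel}, we obtain
\[
\E G=K_h*\big(b\zeta-\tfrac12\zeta'\big)(x)+O(\sqrt\Delta)
=-u_1(x)+O(h^{\beta+1}+N^{-1}).
\]
As $h^{\beta+1/2}=N^{-1/2}$, it follows that $\|G+u_1(x)\|_2\leq CN^{-1/2}$. We
conclude by \eqref{eq:current} with $q=2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Since $r^2\geq1/N$, we may assume that $N$ is large. Let $q=2\log N$ and
$\mathcal A=\{N_0\wedge N_1\geq p_*N/2\}$. Hoeffding's inequality gives
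\[
\P(\mathcal A^c)\leq2e^{-cN},\qquad
\Big\|\Big(\log\frac{N_1}{N_0}-\log\frac p{1-p}\Big)\one_{\mathcal A}\Big\|_q
\leq C\sqrt{q/N}.
\]
Condition on labels $Y_1,\dots,Y_N$ for which $\mathcal A$ holds. The paths of
class $i$ then follow a design of size $N_i$, with $r_{N_i,n}\leq Cr$ and
$q\leq4\log N_i$. By Theorem~\ref{thm:drift}(i), the error $f=\w b_i-b_i$
satisfies $\sup_x\|f(x)\|_q\leq C\sqrt q\,r$. As $X$ is independent of $f$, the
same bound holds for $\|f(X_t)\|_q$. Now
\[
F_{\w b_i}-F_{b_i}=\int_0^Tf(X_t)\,dW_t
+\int_0^Tf(X_t)\Big(b_Y-\frac{\w b_i+b_i}2\Big)(X_t)\,dt .
\]
A continuous martingale $Z$ with $Z_0=0$ satisfies
$\|Z_T\|_q\leq2\sqrt q\,\|\langle Z\rangle_T^{1/2}\|_q$ for $q\geq2$ \cite{CK}.
With Minkowski's inequality, this gives $\|F_{\w b_i}-F_{b_i}\|_q\leq Cqr$.
Integrating over the labels, we get
$\|(\w\Lambda-\Lambda)\one_{\mathcal A}\|_q\leq C_2qr$ for a constant $C_2$.

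Put $\varepsilon=eC_2qr$. By Markov's inequality,
$\P(\mathcal A,\,|\w\Lambda-\Lambda|>\varepsilon)\leq e^{-q}=N^{-2}$. On
$\mathcal A\cap\{\w g\neq g^*\}$, we have $|\Lambda|\leq|\w\Lambda-\Lambda|$.
Since $|\Phi-1/2|\leq|\Lambda|/4$, Equations~\eqref{eq:excess} and
\eqref{eq:margin} yield
\[
\E\big[\mathcal R(\w g)-\mathcal R(g^*)\big]
\leq\frac{C_0\varepsilon^2}8+N^{-2}+2e^{-cN}\leq CC_0\,r^2\log^2N .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The following lemma shows that, to first order, the information in one transition
is controlled by the primitive of the drift. We write $\mathrm{KL}$ for the
Kullback--Leibler divergence.

\begin{lemme}\label{lm:kl}
For $b\in\Sigma$, $y\in\R$ and $0<t\leq T$,
\[
\mathrm{KL}\big(\Gamma_t(y,\cdot),\varphi_t(\cdot-y)\big)
\leq C\big(\|B\|_\infty^2+\|b\|_\infty^4\big).
\]
\end{lemme}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
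Throughout, $N$ is large, so that $h$ is small uniformly in $n$.

\paragraph{Construction of the set of hypotheses.}
Fix a nonzero smooth function $\vartheta$ with compact support in $(0,1)$. Let $d$
be the integer part of $|I|/h$, and let $y_l=\min I+(l-1)h$. By the
Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsy}, there is a set
$\Omega\subset\{0,1\}^d$ of at least $2^{d/8}$ points with mutual Hamming
distances at least $d/8$. For $\omega\in\Omega$, put
\[
\phi_\omega(x)=\delta h^\beta\sum_{l=1}^d\omega_l\,
\vartheta'\Big(\frac{x-y_l}h\Big).
\]
For $\delta\in(0,1)$ small, these functions belong to $\Sigma$. They are bounded
by $C\delta r$, their primitives are bounded by $C\delta rh$, and
$\|\phi_\omega-\phi_{\omega'}\|_{L^2(I)}\geq c\delta r$ for $\omega\neq\omega'$.

Let $Q_\omega$ and $Q$ be the laws of the complete sample of $N$ paths under the
drifts $\phi_\omega$ and $0$. Girsanov's theorem gives
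$\mathrm{KL}(Q_\omega,Q)\leq C\delta^2Nr^2$, even for continuous observations.
Since $r\leq h$, Lemma~\ref{lm:kl} and the chain rule give
$\mathrm{KL}(Q_\omega,Q)\leq C\delta^2Nnr^2h^2$. By the equality case in
\eqref{eq:h},
\[
\mathrm{KL}(Q_\omega,Q)\leq C\delta^2h^{-1}
\min\big(Nh^{2\beta+1},Nnh^{2\beta+3}\big)=C\delta^2h^{-1}.
\]
If $n\geq N^{2/(2\beta+1)}$, the first bound alone gives this inequality, which
accounts for the last assertion of the theorem. We fix $\delta$ so that the
right-hand side is at most $\frac14\log|\Omega|$. By Fano's inequality, every
randomized estimator of $\omega$ has average error probability at least
$3/4-\log2/\log|\Omega|\geq1/2$. Therefore, if the elements $f_\omega$ of a
seminormed space are at mutual distances at least $\rho$, every randomized
estimator $\tilde f$ satisfies
\begin{equation}\label{eq:fano}
\max_{\omega\in\Omega}\E_\omega\|\tilde f-f_\omega\|^2\geq\rho^2/8 .
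\end{equation}
Taking $f_\omega=\phi_\omega$ proves the first bound of the theorem.

\paragraph{Choice of the other class.}
Let $b^\circ\in\Sigma$ be a smooth function with $(b^\circ)'(x_0)=0$ and
$(b^\circ)''(x_0)\neq0$. By \eqref{eq:ito}, we may multiply it by a small constant
so that $L=-F_{b^\circ}$ satisfies $|L|\leq\tau_*/2$. Let $V^\circ$ be the function
$V$ associated with $b^\circ$. Under $\W$, the variable $L$ belongs to
$\mathbb D^{1,2}$, with Malliavin derivative
\[
t\longmapsto-b^\circ(X_T)+\int_t^T(V^\circ)'(X_s)\,ds .
\]
This continuous function is never identically zero, because
$(V^\circ)'(x_0)\neq0$. A variable in $\mathbb D^{1,2}$ whose derivative is almost
surely nonzero has a density \cite[Theorem 2.1.3]{Nua}. Denote the density of $L$
by $f_L$.

For a constant $A\geq1$ to be chosen, let $\mathcal G=\{f_L(L)\leq A\}$ and
$\|\xi\|_{\mathcal G}=\|\xi\one_{\mathcal G}\|_{L^2(\W)}$. From now on, $c$ and $C$
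depend neither on $A$ nor on $C_0$. Put $\xi_\omega=F_{\phi_\omega}$. The
Burkholder--Davis--Gundy inequality, It\^o's isometry and the bound
$\inf_{x\in I}\int_0^T\varphi_t(x-x_0)dt>0$ give
\[
\|\xi_\omega\|_{L^4(\W)}\leq Cr,\qquad
\|\xi_\omega-\xi_{\omega'}\|_{L^2(\W)}\geq cr-Cr^2\quad(\omega\neq\omega').
\]
Since $\W(\mathcal G^c)\to0$ as $A\to\infty$, H\"older's inequality shows that, for
$A$ and $N$ large,
\begin{equation}\label{eq:sep}
\|\xi_\omega-\xi_{\omega'}\|_{\mathcal G}\geq cr,\qquad\omega\neq\omega' .
\end{equation}

\paragraph{From classification to estimation.}
We integrate classifiers over the class probability, as in the probing reduction
of Langford and Zadrozny \cite{LZ}. Let $\tilde g$ be a procedure whose expected
excess risk is at most $\mathcal E$ on $\mathbf F(C_0)$. Suppose that we observe a
sample with law $Q_\omega$. Independently, we simulate $N$ paths with drift
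$b^\circ$ on the same design, and $N$ uniform variables on $[0,1]$. For
$|\tau|\leq\tau_*$, we set $Y_j=1$ if the $j$-th uniform variable is below
$p(\tau)$, and $Y_j=0$ otherwise. We keep the $j$-th observed path in the first
case and the $j$-th simulated path in the second. This produces a learning sample
with parameter $(b^\circ,\phi_\omega,p(\tau))$. Let $\tilde g_\tau$ be the
classifier learned from it. The corresponding Bayes rule is
$g_{\omega,\tau}=\one_{\tau\leq L+\xi_\omega}$.

Let $s=Ar$, with $N$ so large that $s\leq\tau_*/2$. Define the following function
of the path:
\[
\tilde\xi=-s+\int_{L-s}^{L+s}\tilde g_\tau\,d\tau .
\]
It is a randomized estimator, since its construction does not use $\omega$. The
same formula with $g_{\omega,\tau}$ in place of $\tilde g_\tau$ gives
$[\xi_\omega]_s$. Let $\mathcal B_\omega$ be the set given by
Proposition~\ref{prop:margin} for $(b^\circ,\phi_\omega)$. Then
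\[
|\tilde\xi-\xi_\omega|\leq|E_1|+|E_2|+\big|\xi_\omega-[\xi_\omega]_s\big|,
\]
where $|E_1|$ and $|E_2|$ are the Lebesgue measures of
\[
E_1=\{\tau\in[-\tau_*,\tau_*]\setminus\mathcal B_\omega:
\tilde g_\tau\neq g_{\omega,\tau}\},\qquad
E_2=\mathcal B_\omega\cap[L-s,L+s].
\]

We bound the three terms in turn. For every Borel set $E$ and every real $y$, we
have $|E|^2\leq4\int_E|y-\tau|d\tau$. We use this with $y=L+\xi_\omega$. The
variable $\Lambda=L+\xi_\omega-\tau$ is bounded, so $|\Lambda|\leq C|2\Phi-1|$.
Moreover, $\W$ is at most $C$ times the law of $X$. Fubini's theorem and
\eqref{eq:excess} give
\[
\E_\omega\int|E_1|^2\,d\W\leq C\mathcal E .
\]
By the definition of $\mathcal G$,
\[
\int_{\mathcal G}|E_2|^2\,d\W
\leq2s\int_{\mathcal B_\omega}\W\big(\mathcal G,\,|L-\tau|\leq s\big)\,d\tau
\leq4s^2A|\mathcal B_\omega|\leq\frac{CA^3r^2}{C_0}.
\]
Finally, $\int(\xi_\omega-[\xi_\omega]_s)^2d\W\leq s^{-2}\int\xi_\omega^4\,d\W
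\leq Cr^2/A^2$.

\paragraph{Conclusion.}
Combining these bounds with \eqref{eq:fano} and \eqref{eq:sep}, we obtain
\[
cr^2\leq C\Big(\mathcal E+\frac{A^3r^2}{C_0}+\frac{r^2}{A^2}\Big).
\]
We choose $A$ large, then $C_*$ large, and then $N_*$ large. For $C_0\geq C_*$,
the last two terms are absorbed by the left-hand side, and $\mathcal E\geq cr^2$.
\end{proof}

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lm:analytic}}

\begin{proof}
The functions $B$ and $V$ are bounded uniformly over $\Sigma$. The operator
$\mathcal H=-\frac12\partial_x^2+V$ is self-adjoint on $L^2(\R)$, with domain the
Sobolev space $W^{2,2}(\R)$. It is nonnegative, since
$\langle\mathcal Hf,f\rangle=\frac12\|f'-bf\|_{L^2}^2$. By the Feynman--Kac
formula, $S_t=e^{-t\mathcal H}$ has a symmetric kernel $S_t(y,x)$ whose ratio to
$\varphi_t(x-y)$ lies between $e^{-t\|V\|_\infty}$ and $e^{t\|V\|_\infty}$.
Girsanov's theorem and \eqref{eq:ito} give the classical representation
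\begin{equation}\label{eq:fk}
\Gamma_t(y,x)=e^{B(x)-B(y)}S_t(y,x),
\end{equation}
which proves \eqref{eq:gauss}.

By \eqref{eq:fk}, $e^{-B}\zeta=S_{t_0/2}\psi$, where
$\psi=\int e^{-B(y)}S_{t_0/2}(y,\cdot)\mu(dy)$ satisfies $\|\psi\|_{L^2}\leq C$.
Put $\psi_k=(-\mathcal H)^kS_{t_0/2}\psi$. Since
$\lambda^ke^{-\lambda t_0/2}\leq(2/t_0)^kk!$ for $\lambda\geq0$, the spectral
theorem gives $\|\psi_k\|_{L^2}\leq C^{k+1}k!$. From
$\psi_k''=2\psi_{k+1}+2V\psi_k$ and the Sobolev embedding, $\psi_k$ is
continuously differentiable and
\[
\|\psi_k\|_\infty+\|\psi_k'\|_\infty\leq C^{k+1}k! .
\]
If $\zeta_k=e^B\psi_k$, then
\[
u_{k+1}=\tfrac12e^B(\psi_k'-b\psi_k),\qquad
u_{k+1}'=e^B\big(\tfrac12\psi_k''-V\psi_k\big)=e^B\psi_{k+1}.
\]
The last identity holds weakly, hence classically, as its right-hand side is
continuous. By induction, $\zeta_k=e^B\psi_k$ for all $k$, and \eqref{eq:analytic}
follows.

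In particular, each $\zeta_k$ is bounded in $\mathcal C^1$ by a constant depending
on $k$. Suppose that this holds in $\mathcal C^s$ for all $k$. Then each $u_k$ is
bounded in $\mathcal C^{s+1}$, because $u_k'=\zeta_k$. The identity
$\zeta_k'=2b\zeta_k+2u_{k+1}$ then bounds each $\zeta_k$ in
$\mathcal C^{(s\wedge\beta)+1}$. Finitely many iterations give the last assertion.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:margin}}

\begin{proof}
Let $\nu$ be the law of $F_{b_1}-F_{b_0}$ under $\W$, and let
$\nu^*(\tau)=\sup_{s>0}\nu([\tau-s,\tau+s])/(2s)$. Condition \eqref{eq:margin} is
trivial for $\varepsilon\geq1/4$. For $\varepsilon<1/4$, the inequality
$|\Phi-1/2|\leq\varepsilon$ implies $|F_{b_1}-F_{b_0}-\tau|\leq6\varepsilon$. The
law of $X$ is at most $C\W$, so this event has probability at most
$C_3\nu^*(\tau)\varepsilon$ for a constant $C_3$. Take
$\mathcal B=\{\nu^*>C_0/C_3\}$. The Hardy--Littlewood maximal inequality gives
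$|\mathcal B|\leq3C_3/C_0$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lm:moments}}

\begin{proof}
We have $\E\w\zeta=K_h*\zeta$ and $\E\w\zeta'=K_h*\zeta'$. By
Lemma~\ref{lm:analytic} and Assumption~\ref{ass:kernel}, the two biases are
$O(h^{\beta+1})$ and $O(h^\beta)$. For $i\in\{0,1\}$ and $\chi=K_h(\cdot-x)$, write
\[
\w\zeta^{(i)}(x)=\frac{(-1)^i}N\sum_{j=1}^N\xi_{j,i},\qquad
\xi_{j,i}=\frac1n\sum_{k=1}^n\chi^{(i)}(X^j_{t_{j,k}}).
\]
In the next two steps, we fix a path and drop the index $j$.

\paragraph{Moments of the number of visits.}
Let $E_k=\{|X_{t_k}-x|\leq h\}$ and $Z=\sum_k\one_{E_k}$. By \eqref{eq:gauss},
$\E Z\leq Cnh$ and
\[
\sum_{l\geq k}\P(E_l\mid X_s,\ s\leq t_k)
\leq1+Ch\sum_{l=1}^n(\gamma l/n)^{-1/2}\leq C(1+nh).
\]
For an integer $d\geq1$, we have
$Z^d\leq d!\sum_{k_1\leq\dots\leq k_d}\one_{E_{k_1}}\cdots\one_{E_{k_d}}$.
Successive conditioning, as in Khasminskii's lemma, gives
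$\E Z^d\leq d!\,C^d(1+nh)^d$. With $\sigma=1+(nh)^{-1}$, we deduce that
\begin{equation}\label{eq:visits}
\|\xi_i\|_d\leq Cd\,h^{-i}\sigma,\qquad i\in\{0,1\}.
\end{equation}

\paragraph{Second moment of $\xi_1$.}
Here we use the cancellation in $\chi'$. Let $P_t$ be the transition semigroup.
We claim that, for $|y-x|\leq h$ and $0<t\leq T$,
\begin{equation}\label{eq:cancel}
|P_t\chi'(y)|\leq\varrho(t):=C\min\big(h^{-2},\,ht^{-3/2}+t^{-1/2}\big).
\end{equation}
The bound $Ch^{-2}$ is immediate. By \eqref{eq:fk}, $P_t\chi'=e^{-B}S_tf$, where
$f=e^B\chi'=(e^B\chi)'-be^B\chi$. We have
\[
\varphi_t*f=\varphi_t'*(e^B\chi)-\varphi_t*(be^B\chi),\qquad\|\chi\|_{L^1}\leq C .
\]
Hence $\|\varphi_t*f\|_{L^1}\leq Ct^{-1/2}$. Since $|\varphi_t'|\leq Cht^{-3/2}$ on
$[-2h,2h]$, we also have $|\varphi_t*f(y)|\leq C(ht^{-3/2}+t^{-1/2})$. In Duhamel's
formula
\[
S_tf=\varphi_t*f-\int_0^tS_{t-s}\big(V\,(\varphi_s*f)\big)\,ds,
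\]
the integral is uniformly bounded by
$C\int_0^t(t-s)^{-1/2}s^{-1/2}ds\leq C$. This proves \eqref{eq:cancel}.

The function $\varrho$ is nonincreasing. Splitting its integral at $h^2$ shows
that $\int_0^T\varrho\leq C$, so $\sum_{l=1}^n\varrho(\gamma l/n)\leq Cn$. By
\eqref{eq:gauss}, $\E\chi'(X_{t_k})^2\leq Ch^{-3}$ and
$\E|\chi'(X_{t_k})|\leq Ch^{-1}$. The Markov property now gives
\begin{equation}\label{eq:second}
\E\xi_1^2\leq\frac C{nh^3}
+\frac2{n^2}\sum_{k<l}\E|\chi'(X_{t_k})|\,\varrho(t_l-t_k)
\leq C\Big(\frac1{nh^3}+\frac1h\Big).
\end{equation}

\paragraph{Sum over the paths.}
For independent centred variables $\eta_j$ and $q\geq2$, we have
\cite[Theorem 4.1]{Pin}
\[
\Big\|\sum_j\eta_j\Big\|_q\leq C\sqrt q\Big(\sum_j\E\eta_j^2\Big)^{1/2}
+Cq\,\big\|\max_j|\eta_j|\big\|_q ,
\]
with a universal constant. Take $\eta_j=(\xi_{j,i}-\E\xi_{j,i})/N$. By
\eqref{eq:h}, $\sigma^2/N\leq4h^{2\beta+1}$ and $\sigma/N\leq2h^{2\beta+1}$. The
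first term is therefore at most $C\sqrt q\,h^{\beta+1/2}$ for $i=0$, by
\eqref{eq:visits}. It is at most $C\sqrt q\,h^\beta$ for $i=1$, by
\eqref{eq:second} and \eqref{eq:h}.

For the second term, let $d$ be the smallest integer at least $4\log N$. Then
$\|\max_j|\eta_j|\|_q\leq N^{1/d}\max_j\|\eta_j\|_d$. By \eqref{eq:visits}, the
second term is at most
\[
C\,\frac{\sigma\log^2N}{Nh}\leq Ch^{2\beta}\log^2N\leq Ch^{\beta+1/2},
\]
where we used $\beta\geq1$ and $h\leq N^{-1/(2\beta+3)}$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lm:kl}}

\begin{proof}
Let $Z_s=y+W_s$ and $\mathcal M_s=\int_0^sb(Z_u)dW_u$, and let $\mathcal L$ be the
stochastic exponential of $\mathcal M$. By Girsanov's theorem,
$\Gamma_t(y,z)/\varphi_t(z-y)=\E[\mathcal L_t\mid Z_t=z]$. The Kullback--Leibler
divergence is at most the $\chi^2$ divergence, which equals
$\|\E[\mathcal L_t-1\mid Z_t]\|_2^2$. We have
\[
\mathcal L_t-1=\mathcal M_t+\int_0^t(\mathcal L_s-1)b(Z_s)\,dW_s .
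\]
Since $\E(\mathcal L_s-1)^2\leq e^{s\|b\|_\infty^2}-1$, the last integral has norm
at most $C\|b\|_\infty^2$ in $L^2(\P)$. It remains to show that
\begin{equation}\label{eq:bridge}
|\E[\mathcal M_t\mid Z_t]|\leq4\|B\|_\infty .
\end{equation}
Taking Laplace transforms in $t$ gives the identity
$\int_0^t\varphi_s(u)\varphi_{t-s}(v)ds=\int_{|u|+|v|}^\infty\varphi_t$. Let $f$ be
smooth with compact support. We use the representation
$f(Z_t)=\E f(Z_t)+\int_0^t(\varphi_{t-s}*f')(Z_s)dW_s$, then the identity above,
and then an integration by parts in $z$:
\begin{align*}
\E[f(Z_t)\mathcal M_t]
&=\iint f'(z)\,b(x)\int_0^t\varphi_s(x-y)\varphi_{t-s}(z-x)\,ds\,dx\,dz\\
&=\int f(z)\int b(x)\,\mathrm{sgn}(z-x)\,
\varphi_t\big(|x-y|+|z-x|\big)\,dx\,dz .
\end{align*}
The function $x\mapsto\mathrm{sgn}(z-x)\varphi_t(|x-y|+|z-x|)$ is nondecreasing
from $0$ to $\varphi_t(z-y)$ on $(-\infty,z)$. It then jumps to $-\varphi_t(z-y)$,
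and is nondecreasing with limit $0$ on $(z,\infty)$. Its total variation is
therefore $4\varphi_t(z-y)$. Since $b=B'$, an integration by parts in $x$ bounds
the inner integral by $4\|B\|_\infty\varphi_t(z-y)$ in absolute value. This proves
\eqref{eq:bridge}.
\end{proof}

\end{document}
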